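# The Worst-Case Evaluation Complexity of Self-Concordant Minimization: Coarse Steps Save a Factor of log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped Newton method minimizes a self-concordant function on $\mathbb R^n$ with initial gap $\Delta$ to accuracy $\varepsilon$ in $O(\Delta+\log\log(1/\varepsilon))$ iterations, each of which reads order $n^2$ derivatives. Multilevel and subspace methods try to avoid this cost by taking cheap steps first and switching to Newton steps near the minimizer. We determine how much any strategy can save in the worst case. We count scalar evaluations (function values and directional derivatives of order one and two) and do not charge for arithmetic. For standard self-concordant functions, all sufficiently large $n$, $\Delta\ge1$ and $\varepsilon\le1/4$, the optimal number of evaluations is
$$\Theta\Big(n^2\Big(1+\frac{\Delta+\log\log(1/\varepsilon)}{\log n}\Big)\Big),$$
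with absolute constants. The lower bound holds for all adaptive randomized methods. The upper bound is attained by a deterministic two-level method that takes one Newton step every $\Theta(\log n)$ iterations. The main part is the lower bound for the first phase, where a Hessian's worth of information has to be collected again and again, far from the minimizer. We also show that $\Omega(\Delta)$ query points are needed in dimension two, even if each query returns all derivatives.

**Key words.** Newton's method, multilevel methods, self-concordant functions, oracle complexity, lower bounds

**MSC codes.** 90C25, 90C60, 49M15, 65K05, 68Q17

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a strictly convex, standard self-concordant function that attains its minimum. We study the cost of solving
$$f^*:=\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$
to accuracy $\varepsilon$ from a point $x_0$ with $f(x_0)-f^*\le\Delta$.

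The damped Newton method needs $O(\Delta+\log\log(1/\varepsilon))$ iterations [2, 18]. The first term bounds the *first phase*, which ends in the region of quadratic convergence. The second term bounds the remaining *second phase*. No condition number appears in this estimate, but every iteration reads about $n^2/2$ second derivatives.

Multilevel and subspace methods replace the Hessian by a small Galerkin matrix. Tsipinakis, Parpas and Voigt [22] argue that the full Hessian is not worth its cost in the first phase, and they ask when a cheap method should hand over to Newton's method. They propose a rule based on a trial step and leave its total cost open. A switching rule can only be judged against the least possible cost, so we ask:

> *How much can cheap steps save on the way to the region of quadratic convergence, and how often should a method return to the full Hessian?*

### The Cost of the First Phase

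We charge one unit for each function value and each directional derivative of order one or two. Let $N(n,\Delta,\varepsilon)$ be the least worst-case cost of a randomized method that succeeds with probability at least $1/2$. For all sufficiently large $n$, all $\Delta\ge1$ and all $\varepsilon\le1/4$, we prove
$$N(n,\Delta,\varepsilon)=\Theta\Big(n^2\Big(1+\frac{\Delta+\log\log(1/\varepsilon)}{\log n}\Big)\Big).\tag{1.2}$$
Thus, on long runs, cheap steps improve Newton's guarantee by a factor of order $\log n$. No choice of subspaces, trial steps, quasi-Newton updates or switching rule does better in the worst case. An optimal schedule switches periodically, with one Newton step every $\Theta(\log n)$ iterations from the very beginning.

The lower bound for the first phase combines two ideas. The first is a self-concordant "funnel" built from an arbitrary nested sequence of ellipsoids. Each constant decrease of $f$ requires a point in the next ellipsoid. The second is an argument on chords of the semidefinite cone. It shows that $\Omega(n^2)$ measurements are needed to locate the minimizer of a certain random quadratic, even when its minimum value is almost known. One such quadratic fits into $O(\log n)$ consecutive ellipsoids, so the funnel holds order $\Delta/\log n$ independent ones. They must be solved one after another.

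### Related Work

Self-concordance is due to Nesterov and Nemirovskii [18]. Dvurechensky and Nesterov [10] give path-following bounds for the first phase that also involve the size of the initial level set. Newton-type multilevel methods are analyzed in [14], and for self-concordant functions in [21, 22]. The randomized subspace Newton (RSN) method is from [12]. These works give upper bounds. We are not aware of an earlier lower bound in terms of $\Delta$ that holds for all methods on this class.

Arjevani, Shamir and Shiff [1] prove lower bounds for second-order methods on convex functions with Lipschitz Hessians, including a $\log\log(1/\varepsilon)$ term. They count whole Hessians. Separate budgets for gradient and Hessian calls are studied in [23].

For linear systems, lower bounds are known for scalar products [19] and matrix–vector products [3, 7]. Adaptive linear measurements of a matrix are studied in [15]. The closest result to ours is that of Dorn et al. [9], who bound the number of function values that randomized methods need on convex quadratics. The term $n^2$ in (1.2) is a bound of that kind. A quadratic is determined by $O(n^2)$ evaluations, so quadratics cannot yield the other two terms.

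Reusing a Hessian is classical [4, 20] and has been revived in [8]. Deng and Wang [6] reuse it as a preconditioner for conjugate gradients while keeping Newton's local order; see also [11]. Our algorithm is a damped version of their scheme, and we claim only its optimality. Hiding later stages of a problem inside nested sets goes back to Nemirovski and Yudin [16]. Bounding a local order by perturbations that past queries cannot see goes back to [5].

### Contributions

All results are worst-case statements for standard self-concordant functions in exact arithmetic.

1. For large $n$ and $\Delta\ge C\log n$, every randomized method needs $\Omega(n^2\Delta/\log n)$ evaluations merely to bring the gap down to $\Delta/2$ (Theorem 4.7).
2. For $n\ge2$ and large $\Delta$, the same task needs $\Omega(\Delta)$ query points, even if each query returns all derivatives (Theorem 4.8). The classical bound for Newton's first phase is therefore optimal.
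3. We add a lower bound for the second phase (Theorem 4.10) and a matching two-level method (Theorem 4.1). Together these results give (1.2) (Theorem 4.11).

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,e_2,\dots$ for the coordinate vectors. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n_0$ is a sufficiently large absolute constant.

### 2.1. Self-Concordant Functions

A convex $C^3$ function is *standard self-concordant* if
$$|D^3f(x)[h,h,h]|\le2\,(D^2f(x)[h,h])^{3/2}.$$
If $F$ satisfies this inequality with $2M$ in place of $2$, then $M^2F$ is standard self-concordant.

Let $\|h\|_x:=(D^2f(x)[h,h])^{1/2}$, let $\|\cdot\|_x^*$ be the dual norm, and let $\lambda(x):=\|\nabla f(x)\|_x^*$. We use the following facts from [17, Chapter 5] and [2, Section 9.6]. If $r:=\|h\|_x<1$, then
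$$(1-r)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-r)^{-2}\nabla^2f(x),\tag{2.1}$$
$$f(x+h)\le f(x)+\nabla f(x)^\top h-r-\log(1-r),\tag{2.2}$$
$$\|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|_x^*\le r^2/(1-r).\tag{2.3}$$
Moreover,
$$f(x)-f^*\le\lambda(x)^2\quad\text{if }\lambda(x)\le0.68.\tag{2.4}$$
The functions $-\log u$ on $u>0$ and $-\log(w^2-\|x\|^2)$ on $w>\|x\|$ are standard self-concordant. The property is preserved by sums and affine substitutions. It is also preserved by partial minimization when the minimum is attained and the Hessian is positive definite.

### 2.2. The Evaluation Model

Let $\mathcal F(n,\Delta)$ be the set of standard self-concordant functions $f:\mathbb R^n\to\mathbb R$ that have positive definite Hessians, attain their minimum, and satisfy $f(0)-f^*\le\Delta$.

An *evaluation* returns one of the numbers
$$f(x),\qquad Df(x)[u],\qquad D^2f(x)[u,v].$$
A *method* chooses each evaluation, and finally its output $\hat x$, as a Borel function of a random seed and the earlier answers. Memory and arithmetic are unrestricted. We define $N(n,\Delta,\varepsilon)$ as the least $m$ such that some method with at most $m$ evaluations achieves $f(\hat x)-f^*\le\varepsilon$ with probability at least $1/2$ for every $f\in\mathcal F(n,\Delta)$.

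A gradient or a Hessian–vector product costs $n$ evaluations, and a Hessian costs $n(n+1)/2$. For a prolongation operator $P\in\mathbb R^{n\times s}$ of full rank, the *coarse direction*
$$d=-P\big(P^\top\nabla^2f(x)P\big)^{-1}P^\top\nabla f(x)\tag{2.5}$$
costs $s(s+3)/2$ evaluations. It is the $\|\cdot\|_x$-orthogonal projection of the Newton direction onto the range of $P$.

A *measurement* of a symmetric matrix $W$ is a number $\operatorname{tr}(SW)$. Suppose that a deterministic procedure takes measurements adaptively. If $W$ is uniform on a convex body, then given the answers it is uniform on the corresponding section. If $W$ is standard Gaussian for the Frobenius inner product, then given the answers it is standard Gaussian on the corresponding affine subspace. Both facts follow by orthonormalizing the matrices $S$ and applying Fubini's theorem to one measurement at a time.

## 3. A Two-Level Method with Periodic Switching

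A damped step changes the Hessian by at most a constant factor. A stored Hessian therefore remains a useful preconditioner for order $\log n$ steps. The following method uses it to build the coarse spaces.

**Algorithm 3.1.** Let $n\ge16$, $x_0=0$, $\ell:=\lfloor\frac14\log_2n\rfloor$ and $s:=\lceil\sqrt n\rceil$. For $k=0,1,\dots$, write $g=\nabla f(x_k)$ and $H=\nabla^2f(x_k)$, stop if $g=0$, and otherwise proceed as follows.

1. *Fine step.* If $\ell$ divides $k$, evaluate and store $B:=H$, and set $d_k:=-B^{-1}g$.
2. *Coarse step.* Otherwise, let $d_k$ be the direction (2.5) for a basis $P$ of
$$\operatorname{span}\{(B^{-1}H)^iB^{-1}g:0\le i<s\}.$$
3. *Update.* Set $\hat\lambda_k:=\|d_k\|_{x_k}=(-g^\top d_k)^{1/2}$ and $x_{k+1}:=x_k+\min\{1,1/(4\hat\lambda_k)\}\,d_k$.

A coarse step uses one gradient and $s$ Hessian–vector products.

## 4. Complexity Analysis

We first analyze Algorithm 3.1. Sections 4.2–4.4 prove the lower bounds for the first phase, and Section 4.5 treats the second phase.

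### 4.1. The Upper Bound

**Theorem 4.1.** *Let $n\ge16$, $f\in\mathcal F(n,\Delta)$ and $0<\varepsilon\le1/4$. Algorithm 3.1 achieves $f(x_k)-f^*\le\varepsilon$ with at most*
$$Cn^2\Big(1+\frac{\Delta+\log\log(1/\varepsilon)}{\log n}\Big)$$
*evaluations.*

*Proof.* Put $\lambda_k:=\lambda(x_k)$ and $r_k:=\|x_{k+1}-x_k\|_{x_k}=\min\{\hat\lambda_k,1/4\}$. Let $\eta_k\lambda_k$ be the $\|\cdot\|_{x_k}$-distance from $d_k$ to the Newton direction. Let $\kappa_k$ be the ratio of the extreme eigenvalues of $B^{-1}H$, and let $k'\le k$ be the index of the latest fine step. The conjugate gradient bound [13] and (2.1) give
$$\eta_k\le2\Big(\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1}\Big)^s,\qquad\sqrt{\kappa_k}\le\prod_{i=k'}^{k-1}(1-r_i)^{-2}\le2^\ell\le n^{1/4}.\tag{4.1}$$
Hence $\eta_k\le2\exp(-2n^{1/4})\le1/20$. Also $\hat\lambda_k^2=(1-\eta_k^2)\lambda_k^2$.

By (2.2), each step decreases $f$ by at least $r_k\hat\lambda_k-\frac23r_k^2\ge\frac13r_k^2$. While $\lambda_k>1/20$ we have $r_k\ge1/21$. So $\lambda_k\le1/20$ occurs within $C\Delta$ iterations.

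From then on the steps are undamped, and (2.1) and (2.3) give
$$\lambda_{k+1}\le\frac1{1-\lambda_k}\Big(\eta_k\lambda_k+\frac{\lambda_k^2}{1-\lambda_k}\Big)\le2\lambda_k(\lambda_k+\eta_k)\le\lambda_k/5.\tag{4.2}$$
Consider a period that starts at a fine step $k'$ with $\lambda_{k'}\le1/20$. By (4.2), its step lengths sum to at most $\frac54\lambda_{k'}$. Thus (4.1) yields $\sqrt{\kappa_k}\le1+3\lambda_{k'}$ and $4\eta_k\le(4\lambda_{k'})^s$ throughout the period.

Inequality (4.2) also implies $4\lambda_{k+1}\le4\lambda_k\max\{4\lambda_k,4\eta_k\}$. Since $2^\ell\le s$, induction gives $4\lambda_{k'+i}\le(4\lambda_{k'})^{2^i}$ for $i\le\ell$. Concatenating periods extends this to all $i$.

By (2.4), $C\Delta+\ell+\log_2\log_2(1/\varepsilon)+2$ iterations suffice. Each period of $\ell$ iterations costs at most $n^2+\ell n(s+1)\le Cn^2$ evaluations. ∎

### 4.2. Hiding the Minimizer of a Quadratic

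Let $d\ge12$, let $E:=[e_1\ e_2\ e_3]\in\mathbb R^{d\times3}$, and let
$$\mathcal D:=\{W\in\mathbb R^{d\times d}:W=W^\top\succeq0,\ \operatorname{tr}W=1\}.$$
This convex body has dimension $D=d(d+1)/2-1$.

**Lemma 4.2.** *Let $W$ be uniform on $\mathcal D$. If a deterministic procedure takes at most $d^2/4$ adaptive measurements and returns $Y\in\mathbb R^{d\times3}$, then for every $\eta>0$,*
$$\mathbb P(\|WY-E\|_F\le\eta)\le\tfrac13d^{9/2}\eta^3.$$

*Proof.* Append the $3d$ measurements that reveal $WY$. Since $d^2/4+3d\le D-1$, we can append further ones so that exactly one dimension remains. Given the answers, $W$ is uniform on a chord of $\mathcal D$. The chord has length at most $\sqrt2$, and its endpoints are singular. Hence, for $0<\tau<1/d$, the conditional probability of $\lambda_{\min}(W)\le\tau$ is at least $\tau$.

Fix $\rho>0$. The event $\mathcal E:=\{\|WY-E\|_F\le\eta,\ \|Y\|_F\le\rho\}$ is determined by the answers. Let $u$ be a unit eigenvector for $\lambda_{\min}(W)$. On $\mathcal E\cap\{\lambda_{\min}(W)\le\tau\}$ we have $\|E^\top u\|\le\eta+\tau\rho$. By orthogonal invariance, $u$ is uniform on the sphere up to sign and independent of the eigenvalues. Therefore
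$$\tau\,\mathbb P(\mathcal E)\le\mathbb P(\lambda_{\min}(W)\le\tau)\;\mathbb P(\|E^\top u\|\le\eta+\tau\rho).$$
The set $\{W\in\mathcal D:W\succeq\tau I\}$ equals $\tau I+(1-d\tau)\mathcal D$. So the first factor is $1-(1-d\tau)^D\le d^3\tau$. The density of $E^\top u$ on $\mathbb R^3$ is at most $(d/2\pi)^{3/2}$, so the second factor is at most $\frac13d^{3/2}(\eta+\tau\rho)^3$. Divide by $\tau$, let $\tau\to0$, and then let $\rho\to\infty$. ∎

The funnel will need quadratics whose minimum value is almost zero. This reveals additional information about $W$. We use three right-hand sides because the exponent $3$ in Lemma 4.2 pays for that information.

Let $0<\theta<1$. Draw $W$ uniformly from $\mathcal D_0:=\{W\in\mathcal D:W\succeq d^{-4}I\}$, and put $Y^*:=W^{-1}E$. Let $\gamma$ be the integer multiple of $\theta^2$ for which $\xi:=\gamma-\operatorname{tr}(E^\top Y^*)$ lies in $[\theta^2,2\theta^2)$. Define
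$$q(Y):=\operatorname{tr}(Y^\top WY)-2\operatorname{tr}(E^\top Y)+\gamma=\|W^{1/2}(Y-Y^*)\|_F^2+\xi.\tag{4.3}$$

**Lemma 4.3.** *If a deterministic procedure is given $\gamma$, takes at most $d^2/4$ adaptive measurements of $W$, and returns $Y$, then for every $\rho>0$,*
$$\mathbb P\big(q(Y)\le\rho^2\theta^2\big)\le d^9\rho^3\theta.$$

*Proof.* Since $W\preceq I$, the event implies $\|WY-E\|_F\le\rho\theta$. The number $\gamma$ takes at most $4d^4\theta^{-2}$ values, and $\mathcal D_0$ has relative volume $(1-d^{-3})^D\ge1/2$. Apply Lemma 4.2 to the procedure run with each fixed value of $\gamma$. The probability is at most $2\cdot4d^4\theta^{-2}\cdot\frac13d^{9/2}(\rho\theta)^3\le d^9\rho^3\theta$. ∎

### 4.3. A Self-Concordant Funnel

Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$, and $z:=y/t$ when $t>0$. We start from a finite-valued substitute for the barrier of a cone:
$$\beta(x):=\min\big\{u-\log u-\log\big((u+2t)^2-\|x\|^2\big):u>0,\ u+2t>\|x\|\big\}.$$
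Let $h_\perp$ denote the component of $h$ orthogonal to $x$.

**Lemma 4.4.** *The function $\beta$ is smooth and standard self-concordant on $\mathbb R^n$, and:*

(a) *$D^2\beta(x)[h,h]\ge c\|h\|^2/(1+\|x\|)^2$;*

(b) *$D^2\beta(x)[h,h]\ge c\|h_\perp\|^2/\|x\|$ if $\|x\|\ge\max\{3t,6\}$;*

(c) *$\beta(x)\ge\frac12\max\{\|x\|-2t,0\}-2\log(3+5\|x\|)$;*

(d) *$\beta(x)\le1-2\log t$ if $t>0$ and $\|y\|\le t$.*

*Proof.* The minimum is attained. Self-concordance follows from Section 2.1, and smoothness from the implicit function theorem. With $r:=\|x\|$ and $w:=u+2t$, the minimizer satisfies
$$\frac1u+\frac1{w-r}+\frac1{w+r}=1.$$
Hence $\min\{u,w-r\}\le3$, which gives $w\le3+5r$.

Let $\dot r$ be the radial component of $h$, and let $\dot u,\dot w$ be the derivatives of the minimizing $u,w$ along $h$. Then
$$D^2\beta(x)[h,h]=\frac{\dot u^2}{u^2}+\frac{(\dot w-\dot r)^2}{(w-r)^2}+\frac{(\dot w+\dot r)^2}{(w+r)^2}+\frac{2\|h_\perp\|^2}{w^2-r^2}\ge\frac{2\|h\|^2}{(w+r)^2}.$$
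This proves (a). In (b) we have $u>r-2t\ge2$, so $2/(w^2-r^2)=(1-1/u)/w\ge1/(2w)$. Part (c) follows from $u-\log u\ge u/2$ and $u>r-2t$. For (d), take $u=1$. ∎

Let $Q_0,\dots,Q_I$ be nonnegative quadratic polynomials on $\mathbb R^{n-1}$. Put $|v|_i^2:=\frac12D^2Q_i[v,v]$ and $r_i:=\sqrt{Q_i}$. We call the sequence *admissible* if $Q_0(z)=\|z\|^2$ and there is a point $z^*$ such that
$$2|v|_i\le|v|_{i+1}\le4|v|_i\quad(i<I,\ v\in\mathbb R^{n-1}),\qquad r_i(z^*)\le\tfrac1{10}\quad(i\le I).\tag{4.4}$$
Each $Q_i$ is a squared $|\cdot|_i$-distance plus a nonnegative constant. Hence $r_i(z)$ differs from $|z-z^*|_i$ by at most $1/10$, and
$$2r_i-0.3\le r_{i+1}\le4r_i+0.5,\qquad|DQ_i[v]|\le2r_i|v|_i.\tag{4.5}$$

Fix three smooth functions on $\mathbb R$:

- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,100]$, and vanishes on $[144,\infty)$;
- $\psi$ takes values in $[0,1]$, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$;
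- $\varphi$ is convex, vanishes on $(-\infty,1]$, and satisfies $\varphi(Q)=Q-2$ for $Q\ge3$.

Let $A\ge16$ be a constant chosen below, and put $\tau_i:=t/A^i$. Set $\psi_i:=\psi(\tau_i/(2A))$ for $i<I$, and $\psi_I:=0$. With $Q_i=Q_i(z)$, define
$$G_i(x):=\tau_i\,g_i(z,\tau_i),\qquad g_i:=\psi(\tau_i)\,\chi(Q_i)\big[(1-\psi_i)(Q_i+1)+\psi_i\,\varphi(Q_i)\big].$$
Set $G_i:=0$ for $t\le0$. Each $G_i$ is smooth and nonnegative. It appears when $t$ reaches $A^i$. For $i<I$, it later becomes flat near $z^*$ and leaves room for the next term.

The *depth* of $x$ is
$$p(x):=\max\{i:\tau_i\ge1,\ r_i(z)\le12\},\tag{4.6}$$
with $p(x):=-1$ if no such index exists. By (4.5), if an index satisfies both conditions, so do all smaller ones. Every $G_i$ with $i>p(x)$ vanishes near $x$.

**Lemma 4.5.** *There are positive absolute constants $A,K,M,b,C_0$ with the following property. For every $n\ge2$ and every admissible sequence, the function $f:=M^2(K\beta+\sum_{i=0}^IG_i)$ belongs to $\mathcal F(n,bI+C_0)$, and*
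$$f(x)-f^*\ge b\,(I-p(x))-C_0\quad\text{for all }x.\tag{4.7}$$

*Proof.* Let $G:=\sum_iG_i$ and $F:=K\beta+G$. Near a point of depth $-1$ we have $F=K\beta$. In Steps 1–3 we therefore fix $x$ with $p:=p(x)\ge0$, so that $t\ge1$ and $\|x\|\le13t$.

*Step 1: derivatives of $G$.* For $i<p$ we have $r_i<7$. For $i\le p-4$ we have $r_i\le12.1/16+0.1<1$ and $\tau_i>4A$, so $G_i$ vanishes near $x$. Only the indices $p-3\le i\le p$ matter.

For a direction $h=(h_y,h_t)$, put
$$a:=h_t/t,\qquad v:=(h_y-h_tz)/t,\qquad\omega:=\sqrt{\tau_p}\,|v|_p,\qquad\Gamma_i:=\tau_iD_z^2g_i[v,v].$$
Along $x+\mu h$, the variables $t$ and $z$ become $t(1+a\mu)$ and $z+\mu v/(1+a\mu)$.

If $\tau_i>4A$, then $g_i$ is locally independent of $\tau_i$. Expanding in $\mu$ gives
$$D^2G_i[h,h]=\Gamma_i,\qquad D^3G_i[h,h,h]=\tau_iD_z^3g_i[v,v,v]-3a\Gamma_i.$$
Here $|D_z^kg_i[v,\dots,v]|\le C|v|_i^k$ for $k\le3$, by (4.5).

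If $\tau_i\le4A$, the derivatives of order $k\le3$ of $Q_i$ and $\tau_i$ with respect to $\mu$ are at most $C_A(|a|+|v|_i)^k$ in absolute value, where $C_A$ denotes a constant depending only on $A$. Moreover, the terms of $D^2G_i[h,h]$ that contain no factor $a$ sum to $\Gamma_i$.

Since $\tau_i\le A^3\tau_p$ and $|v|_i\le|v|_p\le\omega$, the two cases give
$$\Big|D^2G[h,h]-\sum_i\Gamma_i\Big|\le C_A(|a|\omega+a^2),\qquad|D^3G[h,h,h]|\le C_A(\omega+|a|)^3.\tag{4.8}$$

*Step 2: curvature in $z$.* The bracket in $g_i$ is a convex nondecreasing function of $Q_i$. Hence $\Gamma_i\ge0$ whenever $r_i\le10$, and in particular for $i<p$. Also $\Gamma_p\ge-C_1\omega^2$, where $C_1$ depends only on $\chi$ and $\varphi$. We set $A:=8(C_1+2)$.

Call $i$ *firm* if $\tau_i\ge2$, $r_i\le10$, and at least one of $\tau_i\le2A$, $Q_i\ge3$, $i=I$ holds. For a firm index the bracket has slope $1$ and value at least $1$. Therefore
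$$\Gamma_i\ge2\tau_i|v|_i^2,\qquad G_i(x)\ge\tau_i.\tag{4.9}$$
There are three cases.

(i) *$\tau_p\ge2$ and $r_p\le10$.* By maximality of $p$, we have $p=I$, $\tau_p<A$, or $r_{p+1}>12$. The last alternative gives $Q_p\ge3$ by (4.5). So $p$ is firm, and $\sum_i\Gamma_i\ge2\omega^2$.

(ii) *$p\ge1$, and $\tau_p<2$ or $r_p>10$.* Then $\tau_{p-1}<2A$ or $Q_{p-1}\ge3$, so $p-1$ is firm. By (4.4), $\Gamma_{p-1}\ge A\omega^2/8$. Again $\sum_i\Gamma_i\ge2\omega^2$.

(iii) *$p=0$, and $t<2$ or $\|z\|>10$.* Here $\omega^2=t\|v\|^2$, and we claim that $D^2\beta[h,h]\ge c\omega^2$. If $t<2$, this follows from Lemma 4.4(a) and $\|v\|\le13\|h\|$. If $\|z\|>10$, it follows from Lemma 4.4(b), because $h=ax+t(v,0)$ gives $\|h_\perp\|\ge t\|v\|/13$.

*Step 3: self-concordance.* In all three cases, Lemma 4.4(a) gives $D^2\beta[h,h]\ge ca^2$. By (4.8), we have $D^2G[h,h]\ge\sum_i\Gamma_i-\omega^2-Ca^2$. For a sufficiently large absolute constant $K$, Step 2 therefore yields
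$$D^2F[h,h]\ge\tfrac K2D^2\beta[h,h]+\omega^2+a^2.$$
Thus $\nabla^2F\succ0$. Using (4.8) again, we obtain $|D^3F[h,h,h]|\le2M(D^2F[h,h])^{3/2}$ for an absolute constant $M$. So $f=M^2F$ is standard self-concordant.

*Step 4: function values.* Let $x$ be arbitrary. If $t\le2$ or $\|z\|\ge3$, then $\|x\|-2t\ge\|x\|/3-4$. Lemma 4.4(c) then gives $F(x)\ge c\|x\|-C$.

Otherwise $p\ge0$, $\|x\|\le4t$, and case (iii) cannot occur. So $p$ or $p-1$ is firm. By (4.9) and Lemma 4.4(c),
$$F(x)\ge\tau_p-2K\log(A^p\tau_p)-C\ge-2Kp\log A-C.$$
These bounds also show that $F$ is coercive.

At $x=A^I(z^*,1)$, only $G_{I-1}$ and $G_I$ can be nonzero, and both are at most $C$. Lemma 4.4(d) gives $\min F\le-2KI\log A+C$. Finally, $F(0)=K\beta(0)$ is an absolute constant. The lemma follows with $b:=2KM^2\log A$. ∎

### 4.4. The First Phase

Each lower bound uses a random function. By averaging over the seed, it suffices to bound the success probability of every deterministic method. We count the output as one last query.

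**Lemma 4.6.** *Let $\mathbb R^n=\mathcal N_0\supseteq\mathcal N_1\supseteq\dots\supseteq\mathcal N_J$ be random sets. Let $T_j$ be the index of the first query in $\mathcal N_j$, or $\infty$ if there is none. If $\mathbb P(T_j<T_{j-1}+m)\le1/8$ for $1\le j\le J$, then $\mathbb P(T_J\le Jm/2)\le1/4$.*

*Proof.* If $T_J\le Jm/2$, at least $J/2$ of the increments $T_j-T_{j-1}$ are smaller than $m$. Apply Markov's inequality to the number of such increments. ∎

**Theorem 4.7.** *Let $n\ge n_0$ and $\Delta\ge C\log n$. For every randomized method with at most $cn^2\Delta/\log n$ evaluations, there is a smooth $f\in\mathcal F(n,\Delta)$ such that*
$$\mathbb P\big(f(\hat x)-f^*>\Delta/2\big)\ge3/4.$$

*Proof.* We may assume $n=3d+1$, since up to two spare coordinates can be handled by adding their squares to $f$. Identify the $z$-space with $\mathbb R^{d\times3}$, and put
$$L:=\lceil23\log_2d\rceil+36,\qquad\theta:=2^{-L},\qquad\sigma:=2^{-L}/(100d^4).$$
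Let $J$ be the largest integer with $4bJL+C_0\le\Delta$, and let $I:=4JL$. Take independent copies $q_1,\dots,q_{4J}$ of (4.3), with data $W_j,Y_j^*,\gamma_j$.

*Construction.* Start with $Q_0(z)=\|z\|_F^2$ and $z_0=0$. At stage $j\ge1$, let $\Lambda_j$ be the positive definite operator with $\|\Lambda_jv\|_F=|v|_{(j-1)L}$. Put $\zeta_j:=\Lambda_j(z-z_{j-1})$, and define
$$Q_{(j-1)L+k}(z):=4^k\|\zeta_j\|_F^2+(16^k-4^k)\,\sigma^2q_j(\zeta_j/\sigma),\qquad1\le k\le L.\tag{4.10}$$
Let $z_j$ be the point where $\zeta_j=\sigma Y_j^*$, and let $z^*:=z_{4J}$.

*Admissibility.* On each column of $\zeta_j$, the quadratic part of (4.10) acts with eigenvalues $4^k(1-w)+16^kw$, where $w\in[0,1]$ runs over the eigenvalues of $W_j$. This remains true for $k=0$, by the choice of $\Lambda_j$. The first condition in (4.4) follows.

Since $\|Y_j^*\|_F^2\le3d^8$, every index $i$ of stage $j$ satisfies
$$Q_i(z_j)\le3\cdot4^L\sigma^2d^8+2\cdot16^L\sigma^2\theta^2\le(1/50)^2.$$
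For $j'>j$ we have $|z_{j'}-z_{j'-1}|_{(j'-1)L}\le2^{-L}/50$. Hence $|z_{j'}-z_{j'-1}|_i\le2^{-(j'-j)L}/50$ for $i\le jL$. Summing over $j'$ gives $r_i(z^*)\le1/25$ for all $i$, including $i=0$.

Lemma 4.5 now provides a random function $f\in\mathcal F(n,\Delta)$.

*The cost of one stage.* For $1\le j\le J$, let $\mathcal N_j:=\{x:p(x)\ge jL\}$. This set is closed and depends only on $W_1,\dots,W_j$. Outside it, $f$ equals
$$f_j:=M^2\Big(K\beta+\sum_{i<jL}G_i\Big),$$
which also depends only on $W_1,\dots,W_j$. By (4.10), every $x\in\mathcal N_j$ satisfies
$$q_j(\zeta_j/\sigma)\le288\cdot16^{-L}\sigma^{-2}\le(1700d^4)^2\theta^2.\tag{4.11}$$

Condition on $W_1,\dots,W_{j-1}$. This fixes $T_{j-1}$ and all queries up to and including that index. Suppose that $T_{j-1}<\infty$.

The function $f_j$ depends on $W_j$ only through the scalar function $x\mapsto q_j(\zeta_j/\sigma)$. Given $\gamma_j$, the value of this scalar function, its derivatives along $u$ and $v$, and its mixed second derivative are affine in $W_j$. So each evaluation of $f_j$ can be answered with at most four measurements of $W_j$.

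Let $m:=\lfloor d^2/16\rfloor$, and fix $0\le k<m$. Consider the procedure that is given $\gamma_j$, continues the method on $f_j$ for $k$ evaluations, and returns $\zeta_j/\sigma$ at query $T_{j-1}+k$. It returns $0$ if that point is undefined. If $T_j=T_{j-1}+k$, this run agrees with the true run up to that query, so the returned point satisfies (4.11). Lemma 4.3 and a union bound over $k$ give
$$\mathbb P(T_j<T_{j-1}+m)\le d^2\cdot d^9(1700d^4)^3\,2^{-L}\le1/8.$$

*Conclusion.* By Lemma 4.6, a method with at most $Jm/2-1$ evaluations returns $\hat x\notin\mathcal N_J$ with probability at least $3/4$. In that case (4.7) gives $f(\hat x)-f^*\ge3bJL-C_0$. This exceeds $\Delta/2$ once $J$ is larger than an absolute constant, which $\Delta\ge C\log n$ ensures. Finally, $Jm/2-1\ge cn^2\Delta/\log n$. ∎

The same funnel limits the number of iterations when derivatives are free.

**Theorem 4.8.** *Let $n\ge2$ and $\Delta\ge C$. Suppose that a randomized method queries at most $c\Delta$ points and receives the value and all derivatives of all orders at each. Then there is a smooth $f\in\mathcal F(n,\Delta)$ with $\mathbb P(f(\hat x)-f^*>\Delta/2)\ge3/4$.*

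*Proof.* As before, it suffices to treat $n=2$. Take $L=8$, and choose $J$ and $I$ as in the previous proof. Let $U_1,\dots,U_{4J}$ be independent and uniform on $[0,1]$. Put $z_0:=0$, $Q_0(z):=z^2$, and
$$z_j:=z_{j-1}+3^{-(j-1)L}U_j/20,\qquad Q_i(z):=9^i(z-z_j)^2\quad\text{for }(j-1)L<i\le jL.$$
This sequence is admissible with $z^*=z_{4J}$. Define $f$ and $\mathcal N_j$ as before.

Query $T_{j-1}$ is determined by $U_1,\dots,U_{j-1}$. It lies in $\mathcal N_j$ only if $|z-z_j|\le12\cdot3^{-jL}$, which has probability at most $480\cdot3^{-L}<1/8$. Apply Lemma 4.6 with $m=1$, and then (4.7). ∎

### 4.5. The Second Phase

Near the minimizer the unknown part of the Hessian is small, so the chord argument of Lemma 4.2 does not apply. We replace it by a dimension count.

**Lemma 4.9.** *Let $n\ge n_0$ and $0<\delta\le n^{-16}$, and let $H$ be a fixed symmetric matrix with $\|H-I_n\|\le1/4$. Let $W$ be a standard Gaussian symmetric matrix, and put $x_W:=(H+\delta W)^{-1}e_1$. If a deterministic procedure takes $m\le n^2/16$ adaptive measurements and returns $\hat x$, then*
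$$\mathbb P\big(\|W\|\le n,\ \|\hat x-x_W\|\le\delta^{2m+2}\big)\le n^{-4}.$$

*Proof.* Let $\mathcal M_k$ be the span of the first $k$ measurement matrices in the space of symmetric matrices. Put $\nu:=\lfloor n/4\rfloor$. Let $s_k(x)$ be the $\nu$-th largest singular value of the map $S\mapsto Sx$ on $\mathcal M_k^\perp$.

*Claim 1. For $\eta>0$, the compact set $Z:=\{x:\|x\|\le2,\ s_k(x)\le\eta\}$ lies within distance $n\eta$ of a subspace of dimension $\nu-1$.*

We may assume that $Z$ spans at least $\nu$ dimensions. Choose $x_1,\dots,x_\nu\in Z$ spanning a parallelepiped of maximal volume. Write $x\odot y:=(xy^\top+yx^\top)/2$. For each $i$ there is a subspace $\mathcal Y_i$ of dimension at least $n-2\nu$, orthogonal to $x_1,\dots,x_\nu$, on which the projection of $x_i\odot y$ onto $\mathcal M_k^\perp$ has norm at most $\eta\|y\|$.

Since $\nu(n-2\nu)>n^2/16$, there are $y_i\in\mathcal Y_i$, not all zero, with $S:=\sum_ix_i\odot y_i\in\mathcal M_k^\perp$. Suppose that $\|y_1\|$ is the largest of their norms, and put $\mathcal V:=\operatorname{span}\{x_2,\dots,x_\nu\}$. Then
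$$\operatorname{dist}(x_1,\mathcal V)\,\|y_1\|/\sqrt2\le\|S\|_F\le\nu\eta\|y_1\|.$$
By maximality of the volume, no point of $Z$ is farther from $\mathcal V$ than $x_1$. This proves the claim.

*Claim 2. Let $\Pi:\mathbb R^n\to\mathbb R^n$ be an affine map determined by the first $k$ answers, and let $\Phi(W):=\Pi x_W$. Then, with $\Pi$ held fixed in the derivative,*
$$\|\Phi(W)\|\ge n^{-13}\big\|D\Phi(W)|_{\mathcal M_k^\perp}\big\|$$
*holds with probability at least $1-n^{-6}$.*

Condition on the answers, and fix an orthonormal basis of $\mathcal M_k^\perp$. If the inequality fails, then $|\partial_S\Phi_i|>n^{23/2}|\Phi_i|$ for some coordinate $i$ and some basis element $S$. On a line parallel to $S$, the function $\Phi_i$ is a ratio of polynomials of degree at most $n$. Unless it vanishes identically, its logarithmic derivative is a sum of at most $2n$ terms $\pm1/(\mu-\mu_j)$, where $\mu$ is the line parameter. So $\mu$ lies within $2n^{-21/2}$ of one of at most $2n$ complex points. This has Gaussian probability at most $4n^{-19/2}$. There are at most $n^3$ pairs $(i,S)$, and the claim follows.

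Now work on the event $\|W\|\le n$, where $3/4\le\|x_W\|\le2$. Put $\eta_k:=\delta^{2k}/2$. We have $s_0(x_W)\ge\|x_W\|/\sqrt2>\eta_0$.

Suppose that $s_k(x_W)>\eta_k$. The derivative $S\mapsto-\delta(H+\delta W)^{-1}Sx_W$ of $x_W$ then has $\nu$ singular values at least $\delta\eta_k/2$ on $\mathcal M_k^\perp$. The space $\mathcal M_{k+1}$ is determined by the first $k$ answers. Let $\mathcal V$ be given by Claim 1 for $s_{k+1}$ and $\eta_{k+1}$, and apply Claim 2 to the projection onto $\mathcal V^\perp$. Since $\dim\mathcal V<\nu$, we obtain, outside an event of probability $n^{-6}$,
$$\operatorname{dist}(x_W,\mathcal V)\ge n^{-13}\delta\eta_k/2>n\eta_{k+1}.$$
Hence $s_{k+1}(x_W)>\eta_{k+1}$.

After $m$ steps, apply Claim 2 with $\Pi x=x-\hat x$. It gives $\|x_W-\hat x\|\ge n^{-13}\delta\eta_m/2>\delta^{2m+2}$. The exceptional events have total probability at most $(m+1)n^{-6}\le n^{-4}$. ∎

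**Theorem 4.10.** *Let $n\ge n_0$ and $\log\log(1/\varepsilon)\ge3\log n$. For every randomized method with at most $cn^2\log\log(1/\varepsilon)/\log n$ evaluations, there is a smooth $f\in\mathcal F(n,1)$ with $\mathbb P(f(\hat x)-f^*>\varepsilon)\ge3/4$. This function satisfies $\frac12I_n\preceq\nabla^2f\preceq2I_n$ and has a $\frac12$-Lipschitz Hessian.*

*Proof.* Let $J:=\lfloor\log\log(1/\varepsilon)/(3\log n)\rfloor$, $\rho_1:=n^{-8}$ and $\rho_{j+1}:=\rho_j^{n^2}$. Let $W_1,\dots,W_J$ be independent standard Gaussian symmetric matrices, each conditioned on $\|W_j\|\le n$. This condition has probability at least $1/2$.

Start with $f_0(x)=\|x\|^2/2$, $c_0=0$ and $H_0=I_n$. With $h:=x-c_{j-1}$, define
$$f_j(x):=f_{j-1}(x)+\rho_j^2\,\chi\big(144\|h\|^2/\rho_j^2\big)\big(\tfrac12h^\top W_jh-\rho_je_1^\top h\big),$$
$$H_j:=H_{j-1}+\rho_j^2W_j,\qquad c_j:=c_{j-1}+\rho_j^3H_j^{-1}e_1.$$
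The $j$-th perturbation has second derivative at most $Cn\rho_j^2$ and third derivative at most $Cn\rho_j$. Thus $f:=f_J$ has the stated derivative bounds, and these imply standard self-concordance.

By induction, $f_j$ is quadratic on the ball $\|x-c_{j-1}\|\le\rho_j/2$, with Hessian $H_j$ and minimizer $c_j$. This ball contains $\mathcal N_j:=\{x:\|x-c_j\|\le\rho_{j+1}\}$. Hence the sets $\mathcal N_j$ are nested, $f=f_j$ outside $\mathcal N_j$, and $f(0)-f^*\le\rho_1^2\le1$.

Given the earlier matrices, an evaluation of $f_j$ is one measurement of $W_j$. A point of $\mathcal N_j$ determines $H_j^{-1}e_1$ to within $\rho_j^{n^2-3}$. With $\delta=\rho_j^2$ and $m:=\lfloor n^2/16\rfloor$, this is at most $\delta^{2m+2}$. The simulation in the proof of Theorem 4.7, now with Lemma 4.9, gives
$$\mathbb P(T_j<T_{j-1}+m)\le2mn^{-4}\le1/8.$$

Finally, $f(\hat x)-f^*\le\varepsilon$ implies $\|\hat x-c_J\|\le2\sqrt\varepsilon\le\rho_{J+1}$, because $\log(1/\varepsilon)\ge n^{3J}$. Apply Lemma 4.6. ∎

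### 4.6. The Main Result and Its Consequences

**Theorem 4.11.** *There are absolute constants $c,C,n_0$ such that, for all $n\ge n_0$, $\Delta\ge1$ and $0<\varepsilon\le1/4$,*
$$cn^2\Big(1+\frac{\Delta+\log\log(1/\varepsilon)}{\log n}\Big)\le N(n,\Delta,\varepsilon)\le Cn^2\Big(1+\frac{\Delta+\log\log(1/\varepsilon)}{\log n}\Big).$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound, we first show that $N\ge cn^2$. Take $n=3d+1$ as before, and use (4.3) with $\theta=d^{-9}/32$. The quadratic
$$f(y,t):=\tfrac12\|W^{1/2}(y-tY^*)\|_F^2+\tfrac12\xi t^2-\sqrt2\,\theta t$$
has $f(0)=0$ and $f^*=-\theta^2/\xi\in[-1,-1/2)$. Given $\gamma$, each evaluation is one measurement of $W$.

If $f(y,t)-f^*\le1/4$, then $t>0$ and
$$-\tfrac14>f(y,t)=\tfrac12t^2q(y/t)-\sqrt2\,\theta t\ge-\theta^2/q(y/t).$$
Thus $q(y/t)<4\theta^2$. By Lemma 4.3, a method with at most $d^2/4$ evaluations achieves this with probability at most $1/4$.

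Theorems 4.7 and 4.10 supply the other two terms whenever these exceed a constant multiple of $n^2$. The largest of the three terms is at least a third of their sum. ∎

Consider a multilevel method whose iterations use a bounded number of gradients, Hessian–vector products and Galerkin matrices of dimension at most $s$, and $O(n)$ function values. Each iteration costs $O(n+s^2)$ evaluations. Let $n\ge n_0$ and $\Delta\ge C\log n$. By Theorem 4.7 and (2.4), the method needs
$$\Omega\Big(\frac{n^2}{n+s^2}\cdot\frac{\Delta}{\log n}\Big)$$
iterations in the worst case to reach $\lambda(x)\le1/2$. This holds however the coarse spaces are chosen.

The proof also shows why postponing the Hessian does not remove its cost. In the funnel, the relevant curvature is renewed after each decrease of order $\log n$. Algorithm 3.1 renews its stored Hessian at the matching frequency.

**Remark 4.12.** Theorem 4.11 is a worst-case statement about derivative evaluations. It does not bound the arithmetic of Algorithm 3.1, which stores and factors an $n\times n$ matrix. It also does not exclude large savings on structured problems, such as the low-rank examples of [22]. The functions in Theorem 4.7 are strictly convex but not strongly convex.

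### 4.7. Relation to the Randomized Subspace Newton Method

Theorem 4.10 of [22] asserts that RSN takes a quadratically convergent step with probability at least $(1-\delta)^2$, using a Johnson–Lindenstrauss sketch $R_k$ with $O(\log(1/\delta))$ rows. The authors report that they could not observe this rate, and they ask for sketches that realize it.

No such sketches exist for general strongly convex functions with Lipschitz Hessians. The functions of Section 4.5 belong to that class, and the origin lies in the asserted region of quadratic convergence. With $\delta$ of order $1/\log n$, the asserted rate would reach $\varepsilon=\exp(-n^3)$ with a polylogarithmic number of evaluations. We have shown that $\Omega(n^2)$ are necessary.

The argument in [22] applies the embedding property to $\nabla f(x_{k+1})$, which depends on $R_k$. For a quadratic, $R_k\nabla f(x_{k+1})=0$. The local rates proved there for the adaptive multilevel method are not affected, since that method may take fine steps.

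## 5. Conclusions

We determined, up to absolute constants and in all sufficiently large dimensions, the worst-case number of scalar evaluations needed to minimize a standard self-concordant function. Newton's bound on the number of query points in the first phase is optimal. Its bound on the number of evaluations can be improved by a factor of order $\log n$ and by no more, and periodic switching between two levels attains this improvement.

Three questions remain open.

1. Is $\Theta(\Delta m/\log(2m))$, with $m=\lceil n^2/(n+s^2)\rceil$, the optimal number of first-phase iterations for large $\Delta$ and every coarse dimension $s$? When $s=n^{1-o(1)}$, our lower bounds can fall short of this by a logarithmic factor.
2. What replaces (1.2) when the Hessian is the sum of a diagonal matrix and a matrix of low rank?
3. What is the corresponding complexity of the first phase for strongly convex functions with Lipschitz Hessians?
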